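# The Representable Correlations of Attributed Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator of attributed graphs should reproduce a model of the structure, a model of the attributes, and the correlation of each attribute across edges. We determine when these three demands are compatible for Erdős–Rényi graphs with $n$ nodes, $m=O(\log n)$ independent attributes, and average degree $d\gg m$. Each target correlation has a cost, given by the Legendre transform of a Parisi free energy. The targets can be met by assigning attribute vectors to nodes if and only if, asymptotically, their costs sum to at most $\log n$. For balanced binary attributes the largest average correlation therefore has two transitions, at $m=\log_2 n$ and at $m=4\log n$. We also determine what arbitrary couplings of the graph and the attributes can represent.

## 1 Introduction

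Models of attributed graphs are commonly built from a model of the edges and a model of the node attributes. The two parts are then joined so that linked nodes have correlated attributes. Some generators do this by accepting or rejecting edges [1]. Others sample the graph and the attribute table independently and then align the rows of the table with the nodes [2].

Robles-Granda, Tsai and Koyejo [3] asked which correlations such a model can represent. They measured correlation by the $\phi$-coefficient and viewed the question as a random-graph version of the classical $\phi_{\max}$ problem [4], in which two fixed margins are paired so as to maximize $\phi$. They bounded the probability of sampling one target correlation and left graphs with multiple labels open.

For one binary attribute, $\phi_{\max}$ is an extremal cut, whose value on random graphs is known [5, 6]. With many attributes a new obstruction appears, because a single assignment of rows to nodes must serve all of them. Our contributions are as follows. We (1) determine the whole region of correlation vectors that alignment can represent, allowing mixed signs and unequal attribute distributions; (2) determine the region for arbitrary couplings; and (3) compute $\phi_{\max}$ for balanced binary attributes and locate its two transitions.

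### 1.1 Problem Description

Let $G\sim G(n,p)$ have adjacency matrix $A$, and put $d=np$. Let $X$ be an $n\times m$ table with independent entries, whose $k$-th column $x^k$ has entries of law $\nu_k$. Let $\phi_k(G,X)$ be the Pearson correlation of attribute $k$ between the two ends of a uniformly chosen oriented edge. For a binary attribute this is the $\phi$-coefficient. Its natural scale is
$$\theta=2\sqrt{(1-p)/d}.$$
Write $\pi X$ for the table with rows permuted by $\pi\in S_n$. We measure distances in $\mathbb R^m$ by $|e|_{\rm av}=\frac1m\sum_k|e_k|$.

**Definition 1 (Representation).** A sequence of targets $e\in\mathbb R^m$ is *representable by alignment* if, for independent $G$ and $X$,
$$\min_{\pi}|\phi(G,\pi X)/\theta-e|_{\rm av}\to0\quad\text{in probability}.$$
It is *representable by a coupling* if $|\phi(G,X)/\theta-e|_{\rm av}\to0$ in probability under some joint law with the given marginals.

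An alignment followed by a uniform relabeling of the nodes is a coupling. Up to relabeling, the couplings obtained this way are those in which the isomorphism class of $G$ is independent of $X$. In other words, the structure follows its model whichever table is supplied.

**Problem 1.** Characterize the representable targets.

## 2 Preliminaries

**Assumption 1** *(Attributes).* The laws $\nu_k$ come from a fixed finite list. Each has finite support and, without loss of generality, mean $0$ and variance $1$.

**Assumption 2** *(Size).* $1\le m=O(\log n)$, $p\le1/2$, and $d/m\to\infty$.

Logarithms are natural, $h$ is Shannon entropy, and $\|\cdot\|$ is the Euclidean or Frobenius norm. "Whp" means with probability tending to one. Constants $c,C>0$ do not depend on $n$. A *bounded* vector has entries in $[-C,C]$.

**Observation 1** *(Correlations are energies).* Put
$$H_G(y)=\frac1{\sqrt{d(1-p)}}\sum_{i<j}(A_{ij}-p)y_iy_j .$$
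Whp $\sum_v|\deg v-d|=o(nd^{3/4})$, and every column of $X$ has empirical law within $n^{-1/3}$ of its $\nu_k$. Whp also $|H_G|\le Cn$ on bounded vectors, by Bernstein's inequality at the corners of a cube. On these events each column has edge-weighted mean $o(d^{-1/4})$ and edge-weighted second moment $1+o(1)$. Hence, under any coupling and uniformly in $k$ and $\pi$,
$$\phi_k(G,\pi X)/\theta=H_G(\pi x^k)/n+o(1).$$

The Gaussian counterpart of $H_G$ is the Sherrington–Kirkpatrick (SK) Hamiltonian $H(y)=\langle g,yy^{\mathsf T}\rangle/\sqrt{2n}$, where $g$ has i.i.d. standard normal entries. Whp $\|g\|_{\rm op}\le3\sqrt n$, and then bounded vectors satisfy
$$|H(y)-H(y')|\le C\sqrt n\,\|y-y'\|.\tag{1}$$
The *loss* of a table $Y$ is $\mathcal L_H(Y,e)=\frac1m\sum_k|H(y^k)/n-e_k|$, and similarly for $H_G$.

**Observation 2** *(Parisi formula).* Let $\rho$ have finite support and second moment $Q$. Let $T_\eta(\rho)$ be the set of vectors in $(\operatorname{supp}\rho)^n$ whose empirical law is within $\eta$ of $\rho$. For $\beta\geq0$,
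$$F_\rho(\beta):=\lim_{\eta\to0}\lim_{n\to\infty}\frac1n\mathbb E\log\int_{T_\eta(\rho)}e^{\beta H}d\rho^{\otimes n}
=\inf_{\zeta,\lambda}\Big\{\Phi(0,0)-\int\lambda\,d\rho-\frac{\beta^2}2\int_0^Qt\zeta(t)\,dt\Big\}.\tag{2}$$
The inner limit may be an upper or a lower limit. Here $\zeta$ is a distribution function on $[0,Q]$, $\lambda$ is a function on $\operatorname{supp}\rho$, and
$$\Phi_t+\tfrac{\beta^2}2(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad\Phi(Q,x)=\log\int e^{xy+\lambda(y)}\rho(dy).$$
This is Panchenko's theorem [8, Theorem 2 and Lemma 2], applied to the vector spin consisting of $y$ and the indicators of its possible values, with only $y$ interacting.

**Observation 3** *(Ground states and costs).* For bounded vectors $a$ whose empirical laws converge to $\rho$, put
$$\Gamma(\rho)=\lim_n\tfrac1n\mathbb E\max_{\sigma\in S_n}H(\sigma a).$$
For finitely supported $\rho$, the limit exists by (1) and (2), and $\beta\Gamma(\rho)-h(\rho)\le F_\rho(\beta)\le\beta\Gamma(\rho)$. By (1), the limit exists for all compactly supported $\rho$ and is Lipschitz in the Wasserstein distance $W_2$.

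The *cost* of energy $e$ for an attribute of law $\nu$ is
$$J_\nu(e)=\sup_{\beta\ge0}\{\beta|e|-F_\nu(\beta)\}.$$
This function is even and convex. It is continuous and at most $h(\nu)$ on $[-\Gamma(\nu),\Gamma(\nu)]$, and infinite elsewhere. Jensen's inequality gives $0\le F_\nu(\beta)\le\beta^2/4$, so $J_\nu(0)=0$ and $J_\nu(e)\ge e^2$.

## 3 Main Results – The Representable Region

**Notation for Theorems and Lemmas.** Assumptions 1 and 2 hold throughout. Define
$$\mathcal R=\Big\{e\in\mathbb R^m:\sum_{k=1}^mJ_{\nu_k}(e_k)\le\log n\Big\},\qquad\mathcal C=\prod_{k=1}^m[-\Gamma(\nu_k),\Gamma(\nu_k)].$$

**Lemma 1 (Boundedness).** *Fix $\varepsilon>0$ and let $H'$ be $H$ or $H_G$, independent of $X$. Whp:*

*(a) for a small fixed $\eta$, $|H'(y)|/n\le\Gamma(\nu_k)+\varepsilon$ for all $k$ and all $y\in T_\eta(\nu_k)$;*

*(b) for every $\pi$, the vector $(H'(\pi x^k)/n)_k$ is within $\varepsilon$ of $\mathcal R$.*

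This is a first-moment bound, proved in the Appendix. The main theorem says that it is sharp.

**Theorem 1 (Alignment).** *A sequence of targets $e$ is representable by alignment if and only if $\operatorname{dist}(e,\mathcal R)\to0$.*

**Theorem 2 (Arbitrary couplings).** *A sequence of targets $e$ is representable by a coupling if and only if $\operatorname{dist}(e,\mathcal C)\to0$.*

*Remark 1.* If $\sum_kh(\nu_k)\le\log n$, then $\mathcal R=\mathcal C$. So attributes do not compete at all until an attribute vector carries enough entropy to identify its node. Beyond that point, a generator can leave $\mathcal R$ only by making the shape of the graph depend on the table.

### 3.1 Proof of Theorem 1

We build each column as a sum $a+w$. The vector $a$ is a ground state among the rearrangements of a list of conditional means. The fluctuation $w$ is planted in the disorder without noticeably changing its law. A *design* specifies this splitting.

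For a law $u$ on $\operatorname{supp}\nu$, let $a(u)$ be its mean. Let $i(u,t)$ be the mutual information between $Y\sim u$ and $\sqrt t\,Y+z$, with $z$ standard normal.

**Definition 2 (Design).** A design for $\nu$ consists of a random law $U$ with $\mathbb EU=\nu$ and a number $b\ge0$ such that, with $s=\mathbb E\operatorname{Var}(U)$,
$$\mathbb E\,i(U,br)\ge\frac{bsr}2-\frac{r^2}4\qquad\text{for all }r\ge0.\tag{3}$$
Its energy and cost are
$$\mathsf e=\Gamma(\text{law of }a(U))+\frac{bs^2}2,\qquad\mathsf c=\mathbb E\,\mathrm{KL}(U\|\nu)+\frac{b^2s^2}4 .$$

The following three lemmas are proved in the Appendix.

**Lemma 2 (Optimal designs).** *For every $\beta>0$, $F_\nu$ is differentiable at $\beta$, and some design satisfies $\beta\mathsf e-\mathsf c\ge F_\nu(\beta)$.*

The design is read off from a minimizer of (2) at the top of its support. Condition (3) follows from the first-order optimality condition.

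**Lemma 3 (Realization).** *Let $m\asymp\log n$. Give each column a sign $\varsigma_k$ and a design for $\nu_k$ from a fixed finite list. If $\sum_k\mathsf c_k\le\log n-\delta m$ for a fixed $\delta>0$, then $\min_\pi\mathcal L_H(\pi X,(\varsigma_k\mathsf e_k)_k)\to0$ in probability.*

This is the core of the argument. The alignment has $\log n$ units of entropy per node. The first part of the cost is spent on giving each node a row that fits its conditional means, and the second part on hiding the planted fluctuations.

**Lemma 4 (Universality).** *There is a set $\mathcal G$ of tables, closed under row permutations, with $\mathbb P(X\in\mathcal G)\to1$, such that*
$$\mathbb E\min_{Y\in\mathcal G}\{\mathcal L_{H_G}(Y,e)+V(Y)\}-\mathbb E\min_{Y\in\mathcal G}\{\mathcal L_H(Y,e)+V(Y)\}\to0$$
*uniformly in $e$ and in functions $V:\mathcal G\to\mathbb R\cup\{\infty\}$ that are not identically infinite.*

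*Proof of Theorem 1.* Necessity follows from Lemma 1(b) and Observation 1.

For sufficiency, we first identify the designs of Lemma 2. Use one of them in all of $m=\lfloor\log n/(\mathsf c+\delta)\rfloor$ columns. Lemmas 3 and 1(b), with the convexity and lower semicontinuity of $J_\nu$, give $J_\nu(\mathsf e)\le\mathsf c+\delta$. Since $\delta$ is arbitrary,
$$J_\nu(\mathsf e)\le\mathsf c\le\beta\mathsf e-F_\nu(\beta)\le J_\nu(\mathsf e).$$
Thus $\mathsf c=J_\nu(\mathsf e)$ and $\mathsf e=F_\nu'(\beta)$. The derivative $F_\nu'$ is continuous, with limits $0$ and $\Gamma(\nu)$. The design $U=\nu$, $b=0$ has zero energy and cost. So every $x\in[0,\Gamma(\nu))$ is the energy of a design of cost $J_\nu(x)$.

Now let $e\in\mathcal R$. Apply Lemma 4 with $V=0$ on the row rearrangements of $X$ and $V=\infty$ elsewhere. It then suffices to prove $\mathbb E\min_\pi\mathcal L_H(\pi X,e)\to0$. The loss is at most $C(1+\|g\|_{\rm op}/\sqrt n)$, so convergence in probability is enough.

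We may assume $m\asymp\log n$. Indeed, let $h_*$ be the largest entropy in the list of laws. If $mh_*\le\log n$, repeat the laws and targets in $\lfloor\log n/(mh_*)\rfloor$ blocks. The budget still holds, and the expected optimal loss of one block is at most that of the enlarged table.

Finally, replace $e$ by $(1-\varepsilon)e$ and round each entry toward zero to $\varepsilon\mathbb Z$. This moves $e$ by $O(\varepsilon)$ and leaves finitely many designs. By convexity their total cost is at most $(1-\varepsilon)\log n$. Apply Lemma 3 and let $\varepsilon\to0$. ∎

## 4 Evaluation for Binary Attributes

Let every $\nu_k$ be uniform on $\{-1,1\}$. By sign symmetry, the constraint in (2) can be dropped, so $F+\log2$ is the usual SK free energy. The ground-state energy is the Parisi constant $P_*\approx0.763$. Put $\phi_{\max}=\max_\pi\frac1m\sum_k\phi_k(G,\pi X)$.

**Corollary 1.** *In probability,*
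$$\phi_{\max}=2\sqrt{\frac{1-p}d}\,\Big(\mathcal E\Big(\frac{\log n}m\Big)+o(1)\Big),\qquad\mathcal E(\alpha)=\inf_{\beta>0}\frac{F(\beta)+\alpha}\beta .$$
*The function $\mathcal E$ has three regimes.*

| Number of attributes | $\alpha=(\log n)/m$ | $\mathcal E(\alpha)$ |
|---|---|---|
| $m\le\log_2n$ | $\alpha\ge\log2$ | $P_*$ |
| $\log_2n<m<4\log n$ | $1/4<\alpha<\log2$ | strictly below $P_*$ and $\sqrt\alpha$ |
| $m\ge4\log n$ | $\alpha\le1/4$ | $\sqrt\alpha$ |

*Proof.* We have $\mathcal E(\alpha)=\max\{e:J(e)\le\alpha\}$. Lemma 1(b) and Jensen's inequality give the upper bound. Theorem 1 with a constant target gives the lower bound.

It is known that $F(\beta)=\beta^2/4$ exactly when $\beta\le1$ [21, 22]. So $J(e)=e^2$ exactly when $|e|\le1/2$. It remains to check the standard fact that $J(P_*)=\log2$.

Otherwise $F(\beta)+\log2\ge\beta P_*+c$ for all $\beta$. Taking $\beta$ large shows that, for each $\varepsilon$, whp at least $e^{cn/2}$ sign vectors have $H\ge n(P_*-\varepsilon)$. By Sudakov's inequality, an independent copy $\tilde H$ reaches $c'n$ on these vectors, with $c'>0$ independent of $\varepsilon$. Since $\sqrt{1-t^2}H+t\tilde H$ has the law of $H$, we get $P_*\ge\sqrt{1-t^2}(P_*-\varepsilon)+tc'$. This fails for small $t$ and $\varepsilon$. ∎

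Thus the number of attributes acts as a temperature: this one optimization problem involves the SK free energy at every $\beta$.

For any attribute laws, $J_\nu(e)\ge e^2$ also gives a simple check of fit. Whp every alignment satisfies
$$\sum_k\phi_k^2\le(4+o(1))(1-p)\frac{\log n}{d}.$$

## 5 Related Work

The closest sharp results concern a bounded number of labels. Dembo, Montanari and Sen [5] computed extremal bisections of random graphs of large degree, which corresponds to $m=1$ in Corollary 1. Jagannath and Sen [6] treated unbalanced cuts. Sen [7] and Panchenko [8] treat fixed alphabets and fixed spin dimension. The budget is inactive in all these settings. Theorem 1 concerns a quadratic assignment problem against a Gram matrix of growing rank. For the assignment of two independent random graphs, see Du, Gong and Huang [9].

The proof uses several existing ideas.

- Splitting a configuration into a magnetization and a fluctuation, and gaining concentration from orthogonal replicas, come from Subag [10] and Chen, Panchenko and Subag [11].
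- Lemma 2 uses the control form of the Parisi formula and its optimality conditions [12, 13], in the spirit of Mourrat's martingale formula [14].
- The overlap estimate in Lemma 5 is Chatterjee's [15].
- Lemma 7 adapts the argument of El Alaoui and Krzakala [16], with a comparison of the kind used by Aishwarya and Li [17]. Spikes of growing rank and their reduction to rank one are studied in [18, 19].
- Undetectable planting is developed in [20].

## 6 Discussion and Conclusion

For Erdős–Rényi structure and independent attributes, representability by alignment reduces to one inequality: the costs of the targets must sum to at most $\log n$.

The result has limits. Errors are averaged over attributes, and correlations between different attributes across an edge are not prescribed. The alignment is shown to exist, but no efficient algorithm is given. Necessity uses only $d\to\infty$, whereas sufficiency needs $d\gg m$, and only in Lemma 4. Sparser graphs and inhomogeneous structural models remain open.

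## 7 Appendix

### 7.1 Proof of Lemma 1

Fix a finite symmetric set $\mathsf B\subset\mathbb R$ containing $0$. For small $\eta$, whp
$$\int_{T_\eta(\nu_k)}e^{\beta H'}d\nu_k^{\otimes n}\le e^{n(F_{\nu_k}(|\beta|)+\varepsilon)}\qquad\text{for all }k\text{ and all }\beta\in\mathsf B.\tag{4}$$
For $H$ this follows from (2) and Gaussian concentration. For $H_G$, Lindeberg replacement changes the expected logarithm by $O(n/\sqrt d)$, and the Efron–Stein inequality bounds its variance by $O(n)$.

Each vector has mass at least $e^{-Cn}$, so (4) with large $|\beta|$ gives (a).

For (b), condition on $H'$. Apply Markov's inequality to the sum, over $\pi$ and $(\beta_k)\in\mathsf B^m$, of
$$\prod_k\mathbf 1\{x^k\in T_\eta(\nu_k)\}\,e^{\beta_kH'(\pi x^k)-n(F_{\nu_k}(|\beta_k|)+\varepsilon)}.$$
This sum has mean at most $n!\,|\mathsf B|^m=o(n^n)$. So whp, for all $\pi$,
$$\sum_k\max_{\beta\in\mathsf B}\{\beta H'(\pi x^k)/n-F_{\nu_k}(|\beta|)\}\le\log n+\varepsilon m .$$
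By Dini's theorem, $\mathsf B$ can be chosen so that these maxima approximate $J_{\nu_k}$ within $\varepsilon$ on its domain. Truncate the energies to $\mathcal C$, which by (a) moves them by at most $\varepsilon$. Their total cost is then at most $(1+C\varepsilon)\log n$. Dividing them by $1+C\varepsilon$ gives a point of $\mathcal R$ at distance $O(\varepsilon)$. ∎

### 7.2 Proof of Lemma 2

Let $B$ be a Brownian motion, and define
$$dx_t=\beta^2\zeta(t)M_t\,dt+\beta\,dB_t,\qquad x_0=0,\qquad M_t=\Phi_x(t,x_t).$$
We use the following consequences of Itô's formula [12, 13]. Their proofs need only a smooth terminal condition with bounded derivatives. The process $M$ is a bounded martingale. For every bounded adapted $u$ and every $\tau\le Q$,
$$\Phi(0,0)\ge\mathbb E\Big[\Phi\Big(\tau,\beta^2\!\int_0^\tau\!\zeta u+\beta B_\tau\Big)-\frac{\beta^2}2\int_0^\tau\!\zeta u^2\Big],\tag{5}$$
with equality for $u=M$. The difference of two solutions of the equation solves a linear equation. The Feynman–Kac formula therefore shows that $\Phi(0,0)$ is differentiable in $\beta$, and gives its variations in $\lambda$ and $\zeta$ used below.

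**Optimality conditions.** Take $\rho=\nu$, so $Q=1$. Since $\Phi(0,0)\ge\log\int e^\lambda d\nu$, the functional is coercive in $\lambda$ modulo constants, and a minimizer $(\zeta,\lambda)$ exists. With this minimizer fixed, the functional is differentiable in $\beta$ and touches the convex function $F_\nu$ from above. Hence $F_\nu$ is differentiable.

Let $U_1(dy)\propto e^{x_1y+\lambda(y)}\nu(dy)$. The variation in $\lambda$ is $\mathbb EU_1-\nu$, so $\mathbb EU_1=\nu$ and $M_0=0$. The derivative in the direction $\zeta'-\zeta$ is
$$\frac{\beta^2}2\int_0^1(\zeta'-\zeta)(\mathbb EM_t^2-t)\,dt=\frac{\beta^2}2\int\Psi\,d(\zeta'-\zeta),\qquad\Psi(t)=\int_t^1(\mathbb EM_r^2-r)\,dr .$$
Thus $d\zeta$ is supported on minimizers of $\Psi$. Let $q$ be the top of its support. Since $U_1$ is nondegenerate, $\mathbb EM_1^2<1$, and so $q<1$. Moreover $\mathbb EM_q^2=q$. This follows from $\Psi'(q)=0$ if $q>0$, and from $M_0=0$ if $q=0$.

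**The design.** On $[q,1]$ we have $\zeta=1$ and
$$\Phi(t,x)=\log\int e^{xy+\lambda(y)+\beta^2(1-t)y^2/2}\nu(dy).$$
Let $U_t$ be the corresponding tilted law at $x=x_t$. Its mean is $M_t$. By Bayes' formula and the innovations theorem, $U_t$ evolves as the posterior of $Y\sim U_q$ under a Gaussian observation with signal-to-noise ratio $\beta^2(t-q)$.

Set $U=U_q$ and $b=\beta$. Then $\mathbb EU=\nu$ and $s=1-q$. For $q\le\tau\le1$, the I-MMSE identity [23] and $\Psi(\tau)\ge\Psi(q)$ give
$$\mathbb E\,i(U,\beta^2(\tau-q))=\frac{\beta^2}2\int_q^\tau(1-\mathbb EM_t^2)\,dt\ge\frac{\beta^2}2\int_q^\tau(1-t)\,dt .$$
This is (3) for $r=\beta(\tau-q)\le bs$. For $r>bs$ the left side of (3) is nondecreasing and the right side decreases. So $(U,b)$ is a design.

Now use the equality case of (5) at $\tau=q$, together with
$$\Phi(q,x_q)=x_qM_q+\int\big(\lambda(y)+\tfrac12\beta^2sy^2\big)U(dy)-\mathrm{KL}(U\|\nu),$$
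$$\mathbb Ex_qM_q=\beta\,\mathbb EB_qM_q+\beta^2\int_0^q\zeta\,\mathbb EM_t^2\,dt .$$
Since $\int_0^q\zeta(\mathbb EM_t^2-t)\,dt=\int(\Psi-\Psi(q))\,d\zeta=0$, formula (2) becomes
$$F_\nu(\beta)=\beta\,\mathbb EB_qM_q-\mathbb E\,\mathrm{KL}(U\|\nu)+\beta^2s^2/4 .$$
It remains to prove $\Gamma(\text{law of }M_q)\ge\mathbb EB_qM_q$.

**The ground state.** Partition $\mathbb R$ into intervals of length $\varepsilon$. Let $\bar M$ be the conditional mean of $M_q$ given its interval, and let $\rho$ be the law of $\bar M$. Its second moment $Q$ lies in $[q-\varepsilon^2,q]$.

Consider (2) for $\rho$ with arbitrary parameters $\beta',\zeta',\lambda'$. The terminal condition is at least $x\bar M+\lambda'(\bar M)+\log\rho(\{\bar M\})$. Apply (5) with the original martingale $M$ as the control. We have $\mathbb E\bar MM_t=\mathbb EM_t^2+O(\varepsilon)$ and $\mathbb E\bar MB_Q=\mathbb EM_qB_q+O(\varepsilon)$. So the functional is at least
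$$\beta'\,\mathbb EB_qM_q+\frac{\beta'^2}2\int(\Psi-\Psi(Q))\,d\zeta'-h(\rho)-C(\beta'+\beta'^2)\varepsilon .$$
The integrand is at least $\Psi(q)-\Psi(Q)\ge-C\varepsilon^2$, and $h(\rho)\le\log(C/\varepsilon)$. Use $\Gamma(\rho)\ge F_\rho(\beta')/\beta'$ with $\beta'=\varepsilon^{-1/2}$, and let $\varepsilon\to0$. ∎

### 7.3 Choosing the Conditional Means

**Lemma 5.** *Let $a$ be bounded, with empirical law converging to a mean-zero law $\rho$. Fix $\varepsilon>0$. Let $\mathcal B$ be a deterministic family of at most $\exp(n\log^3n)$ subsets of $S_n$, each of density at least $\varepsilon$. Whp, uniformly in the family, every $B\in\mathcal B$ contains a $\sigma$ with $|H(\sigma a)/n-\Gamma(\rho)|\le\varepsilon$. The same holds for $-H$.*

*Proof.* By (1) we may center $a$. The upper bound holds for all $\sigma$ by concentration.

Let $g_l=\sqrt\tau\,g+\sqrt{1-\tau}\,g'_l$ with independent copies $g_l'$, and let $H_l$ be the corresponding Hamiltonians. Sample $\sigma_l$ with probability proportional to $e^{\beta H_l(\sigma a)}$. Each $\sigma_l$ is marginally uniform.

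For each $\eta>0$, a fraction at least $e^{-C(\eta)n}$ of the rearrangements lies within $\eta$ of the maximizer in sup norm. So for large $\beta$, $H_l(\sigma_la)\ge n(\Gamma(\rho)-\varepsilon/4)$ outside an exponentially small event. Given $g_l$ and $\sigma_l$, the value $H(\sigma_la)$ is normal with mean $\sqrt\tau H_l(\sigma_la)$ and variance $O(n)$. Thus for a fixed $\tau<1$ close to $1$,
$$H(\sigma_la)\ge n(\Gamma(\rho)-\varepsilon/2)$$
outside an exponentially small event.

Let $R=\langle\sigma_1a,\sigma_2a\rangle/n$, and regard its law as a function of $\tau$. Let $\psi\ge0$ be nondecreasing. Gaussian integration by parts gives
$$\frac d{d\tau}\mathbb E\psi(R^2)=\frac{\beta^2n}2\,\mathbb E\,\psi(R_{11}^2)(R_{11}^2-R_{12}^2-R_{21}^2+R_{22}^2)\le\beta^2n\,\mathbb E\,\psi(R^2)R^2 .$$
Here $R_{ij}$ is the overlap of the $i$-th sample from the first system with the $j$-th sample from the second. The inequality holds because $R_{22}$ and $R_{11}$ have the same law. Hence $\mathbb E\exp((\lambda-\beta^2\tau)nR^2)$ is nonincreasing while $\beta^2\tau\le\lambda$.

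At $\tau=0$ this expectation is bounded for small $\lambda$, by concentration on $S_n$. So $\mathbb ER^2\le C/n$ at some fixed $\tau_0>0$. The Hermite expansion gives $\mathbb ER^2=\sum_jc_j\tau^j$ with $c_j\ge0$ and $\sum_jc_j\le C$. Hölder's inequality then yields $\mathbb ER^2\le Cn^{-c}$ for each fixed $\tau<1$.

Put $L=\lceil\log^4n\rceil$. Let $f_B(g)$ be the maximum of $\frac1L\sum_lH(\sigma_la)$ over $L$-tuples in $B$ whose squared pairwise overlaps are at most $1/L$. Among $\lceil2L/\varepsilon\rceil$ samples as above, at least $L$ lie in $B$ with probability at least $\varepsilon/2$. So $f_B\ge n(\Gamma(\rho)-\varepsilon/2)$ with probability at least $\varepsilon/4$.

The overlap condition makes $f_B$ Lipschitz with constant $C\sqrt{n/L}$. Therefore $\mathbb P(f_B<n(\Gamma(\rho)-\varepsilon))\le e^{-cnL}$, and a union bound finishes the proof. ∎

Now assume the hypotheses of Lemma 3. Write $(U_k,b_k)$ and $s_k$ for the design of column $k$, and put
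$$I_*=\sum_k\mathbb E\,\mathrm{KL}(U_k\|\nu_k).$$
For each design fix a list of $n$ laws whose empirical distribution converges to the law of $U_k$ and whose average is exactly $\nu_k$. Since $\nu_k$ is interior to its simplex, a vanishing adjustment achieves the exact average.

An *array* $\mathbf U=(U_{vk})$ has a rearrangement of this list as its $k$-th column. For an array, put
$$a_{vk}=a(U_{vk}),\quad P_v=\bigotimes_kU_{vk},\quad P_0=\bigotimes_k\nu_k,\quad\Lambda_v=\frac{dP_v}{dP_0},\quad\bar\Lambda=\frac1n\sum_v\Lambda_v .$$
Call the array *admissible* if:

- **(A1)** for $k\ne l$, the empirical law of $(U_{vk},U_{vl})_v$ is within $\eta_n$ of $\operatorname{law}(U_k)\otimes\operatorname{law}(U_l)$ in $W_1$;
- **(A2)** $\mathrm{KL}(\bar\Lambda P_0\|P_0)\le\eta_nm$.

Let $\mathsf v$ be a uniform node. If $\eta_n\to0$, then (A1) gives, uniformly over functions $f_k$ in a bounded equicontinuous family,
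$$\sum_kf_k(U_{\mathsf vk})=\sum_k\mathbb Ef_k(U_k)+o(m)\quad\text{in }L^2.\tag{6}$$

**Lemma 6.** *There is a sequence $\eta_n\to0$ such that, for every $\varepsilon>0$, whp some admissible array satisfies $|H(a^k)/n-\varsigma_k\Gamma(\text{law of }a(U_k))|\le\varepsilon$ for all $k$.*

*Proof.* We choose the columns in order. Suppose the first $k-1$ satisfy (A1). Sample $Y_l\sim U_{\mathsf vl}$ for $l<k$, independently given $\mathsf v$. Let $\omega$ be the posterior law of $\mathsf v$ given $Y$. With likelihoods restricted to these columns,
$$\omega(\mathsf v)=\Lambda_{\mathsf v}(Y)/(n\bar\Lambda(Y)).$$
By (6) and Chebyshev's inequality, whp $\log\Lambda_{\mathsf v}(Y)\le I_*+\delta m/3$. Also $\mathbb P(\bar\Lambda(Y)\le t)\le t$. Since $I_*\le\log n-\delta m$, it follows that $\mathbb E\|\omega\|^2=\mathbb E\,\omega(\mathsf v)=o(1)$.

Consider a uniformly random rearrangement for column $k$. It preserves (A1) whp if $\eta_n$ decays slowly enough, by concentration on $S_n$. The quantity
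$$D_k=\mathbb E_Y\Big\|\sum_v\omega(v)(U_{vk}-\nu_k)\Big\|^2$$
has mean at most $C\,\mathbb E\|\omega\|^2$, because the cross terms are nonpositive. So at least half of the rearrangements preserve (A1) and have $D_k=o(1)$, uniformly.

There are at most $m(n!)^m$ histories. By Lemma 5, whp for every history this set of rearrangements contains one with the required energy.

For the resulting array, the chain rule gives
$$\mathrm{KL}(\bar\Lambda P_0\|P_0)=\sum_k\mathbb E\,\mathrm{KL}\Big(\sum_v\omega(v)U_{vk}\,\Big\|\,\nu_k\Big)\le C\sum_kD_k=o(m).$$
Enlarging $\eta_n$ gives (A2). ∎

### 7.4 Two Information Bounds

For a random vector $w\in\mathbb R^m$ and $R\succeq0$, write $I_w(R)=I(w;R^{1/2}w+z)$, with $z$ standard normal.

**Lemma 7.** *Let $W$ be an $n\times m$ matrix with bounded entries and independent rows $w_v$. Put $\Sigma=\frac1n\mathbb EW^{\mathsf T}W$ and $S(W)=(2n)^{-1/2}\sum_k\varsigma_kw^k(w^k)^{\mathsf T}$. For $g$ independent of $W$,*
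$$\mathrm{KL}(g+S(W)\,\|\,g)\le n\sup_{0\preceq R\preceq\|\Sigma\|_{\rm op}\mathrm{Id}}\Big\{\frac{\operatorname{tr}\Sigma R}2-\frac{\|R\|^2}4-\frac1n\sum_vI_{w_v}(R)\Big\}+o(n).$$

*Proof.* Let $S_+$ be the spike with all signs positive. Observe $(\sqrt tS,\sqrt{1-t}S_+)$ in Gaussian noise. By I-MMSE, the $t$-derivative of its divergence from pure noise is
$$\tfrac12\mathbb E\big[\langle S(W^1),S(W^2)\rangle-\langle S_+(W^1),S_+(W^2)\rangle\big]\le0,$$
where $W^1,W^2$ are posterior samples. So we may assume $S=S_+$.

The divergence is then
$$\mathbb E\log\mathbb E_{W'}\exp\Big(\langle g,S(W')\rangle-\frac{\|S(W')\|^2}2+\frac{\|W^{\mathsf T}W'\|^2}{2n}\Big),$$
with $W'$ an independent copy of $W$. Round $W^{\mathsf T}W'/n$ to a matrix $R_0$ in a grid of mesh $1/n$. The grid has $e^{O(m^2\log n)}$ points. The divergence is therefore at most
$$\mathbb E\max_{R_0}\{f(R_0)-n\|R_0\|^2/2\}+o(n),$$
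where
$$f(R_0)=\log\mathbb E_{W'}\exp\big(\langle g,S(W')\rangle-\|S(W')\|^2/2+\langle R_0,W^{\mathsf T}W'\rangle\big).$$
By Gaussian concentration and bounded differences, $f(R_0)$ is subgaussian with variance proxy $Cnm^4$. So the maximum and the expectation can be exchanged at cost $o(n)$.

Write $R_0=OQ$ with $O$ orthogonal and $Q\succeq0$. Interpolate from the field $\sum_v\langle z_v,Q^{1/2}w'_v\rangle$ to the field $\langle g,S(W')\rangle$, subtracting half the variance of each. Let $R_{12}$ be the overlap matrix of two Gibbs samples. The derivative of the expected logarithm is the mean of
$$-\frac n4\|R_{12}\|^2+\frac n2\langle Q,R_{12}\rangle\le\frac n4\|Q\|^2 .$$
Hence
$$\mathbb Ef(R_0)\le\frac n4\|Q\|^2+\sum_v\mathbb E\log\mathbb E_{w'_v}\exp\Big(\langle y_v,Q^{1/2}w'_v\rangle-\tfrac12\|Q^{1/2}w_v'\|^2\Big),$$
where $y_v=z_v+Q^{1/2}O^{\mathsf T}w_v$.

The inner expectation is a probability density with respect to the standard normal law, evaluated at $y_v$. By Gibbs' inequality, the $v$-th term is at most
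$$\mathrm{KL}(y_v\|z_v)=\tfrac12\mathbb Ew_v^{\mathsf T}Rw_v-I_{w_v}(R),\qquad R=OQO^{\mathsf T}.$$
Since $\|R\|=\|Q\|=\|R_0\|$, this proves the bound with a supremum over all $R\succeq0$. Truncating the eigenvalues of $R$ at $\|\Sigma\|_{\rm op}$ increases neither $\|R-\Sigma\|$ nor $I_{w_v}(R)$. ∎

**Lemma 8.** *Let $w\sim P$ have independent bounded coordinates with scalar informations $i_k(t)$. Let $w'$ be a uniformly chosen entry of a list of $K\ge n^c$ i.i.d. samples from a law $P'\le2P$. With probability $1-\exp(-n^{c'})$ over the list, for all $0\preceq R\preceq C\,\mathrm{Id}$,*
$$I_{w'}(R)\ge\min\Big\{\log K,\ \sum_k\int i_k\,d\mu_k^R\Big\}-O(\sqrt m),$$
*where $\mu_k^R$ is the spectral measure of $R$ at the $k$-th coordinate vector.*

*Proof.* Let $(r_j,u_j)$ be the eigenpairs of $R$, and follow the path $R_t=\min(R,t)$. Since $R_t\preceq t\,\mathrm{Id}$, the error covariance for estimating $w$ at $R_t$ dominates the one at $t\,\mathrm{Id}$. The latter is $\operatorname{diag}(2i_k'(t))$. Integrating I-MMSE along the path gives
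$$I_w(R)\ge\sum_{j,k}u_j(k)^2\,i_k(r_j)=\sum_k\int i_k\,d\mu_k^R .$$

The information density under $P$ is
$$\iota=\tfrac12w^{\mathsf T}Rw+\langle z,R^{1/2}w\rangle-f(R^{1/2}w+z),$$
where $f(y)=\log\mathbb E_w\exp(\langle y,R^{1/2}w\rangle-w^{\mathsf T}Rw/2)$. Both $w^{\mathsf T}Rw$ and $f(R^{1/2}w+z)$ are convex in $(w,z)$ with gradient $O(\sqrt m)$, and the middle term has variance $O(m)$. The convex Poincaré inequality for product measures gives $\operatorname{Var}\iota=O(m)$.

Apply Jensen's inequality to the $K-1$ entries of the list that were not sent:
$$\mathbb EI_{w'}(R)\ge-\mathbb E_{P'}\log(K^{-1}+2e^{-\iota})\ge\min\{\log K,I_w(R)\}-O(\sqrt m).$$
Changing one entry of the list changes $I_{w'}$ by $O(\log K/K)$, as one sees by conditioning on whether that entry is sent. Also $I_{w'}$ is $O(m)$-Lipschitz in $R$. Bounded differences and a net of size $e^{O(m^2\log m)}$ finish the proof. ∎

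### 7.5 Proof of Lemma 3

Fix $\varepsilon>0$, and decrease $\delta$ so that $\delta\le\varepsilon^4$. In Steps 1–3 we fix a deterministic admissible array. All estimates are uniform in this array.

**Step 1: Candidate rows.** Draw a pool $Z$ of $N=\lceil ne^{\delta m}\rceil$ i.i.d. rows from $P_0$. Put $T=e^{I_*+\delta m/2}$.

Call $v$ *regular* if $\sum_k\mathrm{KL}(U_{vk}\|\nu_k)\le I_*+\delta m/4$. By (6), all but $o(n)$ nodes are regular. Under $P_v$, $\log\Lambda_v$ is a sum of independent terms that are bounded above and have bounded second moments. So Bernstein's inequality gives $P_v(\Lambda_v>T)\le n^{-c}$ for regular $v$.

Each regular $v$ accepts row $i$ with probability $T^{-1}\Lambda_v(Z_i)\mathbf 1\{\Lambda_v(Z_i)\le T\}$, independently given $Z$. Its accepted rows are i.i.d. from $P_v(\,\cdot\mid\Lambda_v\le T)\le2P_v$. Whp every regular node accepts at least $K=N/(2T)$ rows. The budget gives
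$$\log K\ge\tfrac14\sum_kb_k^2s_k^2+\delta m.\tag{7}$$

Let each regular $v$ independently pick a uniform accepted index $i_v$, and set $w_v=Z_{i_v}-a_v$. Set $w_v=0$ for the other nodes. This defines a matrix $W$.

Few indices collide. Given $Z$ and $i_v$, the probability that some other node accepts at least $K$ rows and picks $i_v$ is at most
$$\sum_{v'}\frac{\Lambda_{v'}(Z_{i_v})}{TK}=\frac{2n}N\bar\Lambda(Z_{i_v}).$$
Under $\bar\Lambda P_0$, the variable $\log\bar\Lambda$ has mean $o(m)$ by (A2), and its negative part has mean at most $1$. So whp $\bar\Lambda(Z_{i_{\mathsf v}})\le e^{\delta m/2}$. Whp, therefore, only $o(n)$ nodes share their index with another node.

Now condition on a typical pool and typical acceptances. The rows of $W$ are independent. By Hoeffding's inequality, the first and second moments of each regular $w_v$ agree entrywise, within $n^{-c}$, with those of the centered law $P_v$.

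**Step 2: The spike is hidden.** Put $S=(2n)^{-1/2}\sum_k\varsigma_kb_kw^k(w^k)^{\mathsf T}$. We apply Lemmas 7 and 8 after multiplying column $k$ by $\sqrt{b_k}$. The matrix $\Sigma$ is then within $o(1)$ of $\Sigma_0=\operatorname{diag}(b_ks_k)$ in operator norm.

Let $\chi(R)=\frac12\operatorname{tr}\Sigma_0R-\frac14\|R\|^2$. By (7), $\log K\ge\frac14\|\Sigma_0\|^2\ge\chi(R)$. By (3),
$$\sum_k\int\mathbb E\,i(U_k,b_kr)\,\mu_k^R(dr)\ge\chi(R).$$
By (6), replacing $\mathbb E\,i(U_k,\cdot)$ by $i(U_{\mathsf vk},\cdot)$ changes this sum by $o(m)$ in $L^2$. Lemma 8 therefore bounds the average information of the rows below by $\chi(R)-o(m)$. Lemma 7 gives
$$\mathrm{KL}(g+S\,\|\,g)=o(nm).$$

**Step 3: Orthogonal replicas.** Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [24] shows that $g+S$ is within $o(\sqrt{nm})$ of $g$ in $W_2$. Fix $L$, and take independent copies $W^1,\dots,W^L$ with spikes $S_1,\dots,S_L$. Adding an independent variable contracts $W_2$. The triangle inequality thus gives a coupling
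$$g=g_0+S_1+\dots+S_L+\Xi,\qquad\mathbb E\|\Xi\|^2=o(nm),$$
where $g$ and $g_0$ are standard normal and $g_0$ is independent of the $W^l$.

Let $\mathsf M=(\langle w^{lk},w^{l'k'}\rangle/n)$ be the Gram matrix of all $Lm$ columns. Whp its diagonal entries are $s_k+o(1)$ and its other entries are $O(n^{-c})$. In particular $\|\mathsf M\|^2\le2Lm$. This bound implies that every matrix $D$ satisfies
$$\sum_{l,k}\frac{|\langle D,w^{lk}(w^{lk})^{\mathsf T}\rangle|}{\sqrt{2n}}\le\sqrt{Lmn}\,\|D\|.\tag{8}$$
The spikes contribute $n(\varsigma_kb_ks_k^2/2+o(1))$ to $H(w^{lk})$. The matrix $g_0$ contributes $O(\sqrt n)$ in $L^1$. By (8), $\Xi$ contributes $o(nm)$ in total.

Let $\mathcal T$ be the set of $L$-tuples of bounded matrices $W^l$ such that $\|\mathsf M\|^2\le2Lm$ and, for each $l$, all but $\delta n$ rows of $a+W^l$ are rows of $Z$ with distinct indices. Define
$$\Delta_{\mathbf U,Z}(g)=\min_{\mathcal T}\frac1{Lm}\sum_{l,k}\Big|\frac{H(w^{lk})}n-\frac{\varsigma_kb_ks_k^2}2\Big|,$$
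with $\min\emptyset=\infty$. We have shown that, for a set of pools of probability $1-o(1)$, the median of $\Delta_{\mathbf U,Z}$ is at most $\varepsilon$. By (8), this function is $(Lmn)^{-1/2}$-Lipschitz in $g$. For those pools,
$$\mathbb P_g(\Delta_{\mathbf U,Z}>2\varepsilon)\le e^{-\varepsilon^2Lmn/2}.\tag{9}$$

**Step 4: All arrays at once.** The array of Lemma 6 depends on $g$, so we need a union bound. Choose a set $\mathcal N$ of at most $(C/\delta)^{nm}$ admissible arrays whose mean matrices approximate all admissible mean matrices within $\delta$ entrywise. Take $L\ge\varepsilon^{-4}$ with $\varepsilon^2L/2>\log(C/\delta)+1$. By (9) and Markov's inequality, whp over $g$,
$$\mathbb P_Z(\Delta_{\mathbf U,Z}(g)\le2\varepsilon)\ge1/2\qquad\text{for every }\mathbf U\in\mathcal N.$$

Fix such a $g$ that also satisfies (1) and the conclusion of Lemma 6. Some $\mathbf U\in\mathcal N$ has the energies of Lemma 6 up to $C\varepsilon$. For a pool with $\Delta_{\mathbf U,Z}\le2\varepsilon$, take a minimizing tuple and expand
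$$H(a^k+w^{lk})=H(a^k)+H(w^{lk})+\langle\nabla H(a^k),w^{lk}\rangle .$$
Let $\mathsf M_k$ be the $L\times L$ block of $\mathsf M$ for column $k$. Since $\|\nabla H(a^k)\|\le C\sqrt n$,
$$\sum_l|\langle\nabla H(a^k),w^{lk}\rangle|\le Cn\sqrt L\,\|\mathsf M_k\|^{1/2}.$$
As $\sum_k\|\mathsf M_k\|^2\le2Lm$, the average cross term is at most $CnL^{-1/4}$. So some $a+W^l$ has loss at most $C\varepsilon$. Replace its exceptional rows by unused rows of $Z$. By (1), the loss remains at most $C\varepsilon$.

**Step 5: Removing the pool.** For this $g$, call a table *good* if some rearrangement of its rows has loss at most $C\varepsilon$. With probability at least $1/2$, some $n$ rows of $Z$ form a good table. Hence
$$\mathbb P(X\text{ is good})\ge\tfrac12\tbinom Nn^{-1}\ge e^{-2\delta nm}.$$
By the bounded differences inequality, whp $X$ differs from a good table in at most $2\sqrt\delta\,nm$ entries. By (1), its optimal loss is then at most $C(\varepsilon+\delta^{1/4})\le C'\varepsilon$. The constant does not depend on $\varepsilon$. ∎

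### 7.6 Proof of Lemma 4

Let $\mathcal G$ consist of the tables $Y$ such that
$$\sum_{i<j}\exp\Big(m^{-1/2}\Big|\sum_kt_kY_{ik}Y_{jk}\Big|\Big)\le Cn^2\qquad\text{for all }t\in[-1,1]^m.\tag{10}$$
By convexity it suffices to check the $2^m=n^{O(1)}$ corners. For $Y=X$, each summand has bounded mean and is at most $n^{o(1)}$. Bounded differences in the rows give $\mathbb P(X\in\mathcal G)\to1$.

Write $H_\xi(y)=\sum_{i<j}\xi_{ij}y_iy_j$. The graph corresponds to $\xi_{ij}=(A_{ij}-p)/\sqrt{d(1-p)}$. Up to a diagonal term of size $O(\sqrt n)$, $H$ corresponds to $\xi_{ij}\sim N(0,1/n)$. Both laws have mean $0$, variance $1/n$, and third absolute moment $O(1/(n\sqrt d))$.

Fix $\kappa>0$, put $\ell(x)=\sqrt{x^2+n}$, and define
$$f(\xi)=-\frac1\kappa\log\sum_{Y\in\mathcal G}\exp\Big(-\kappa\sum_k\ell(H_\xi(y^k)-ne_k)-\kappa nmV(Y)\Big).$$
Then $f/(nm)$ is within $C/\kappa+o(1)$ of the minimum in the lemma.

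Let each entry independently have the graph law with probability $t$ and the normal law otherwise. The derivative of $\mathbb Ef$ in $t$ is the sum, over pairs $ij$, of the effect of exchanging the two laws at $ij$.

Fix $ij$. Let $\langle\cdot\rangle_0$ be the Gibbs average over $Y$ with $\xi_{ij}=0$. At this value put
$$K_{ij}=\sum_k\ell'(H_\xi(y^k)-ne_k)Y_{ik}Y_{jk},\qquad\psi(x)=\log\langle e^{xK_{ij}}\rangle_0 .$$
Since $0\le\ell''\le n^{-1/2}$, setting $\xi_{ij}=x$ changes $f$ by $-\psi(-\kappa x)/\kappa+O(mx^2/\sqrt n)$. For $|x|\le1/(4\sqrt m)$,
$$|\psi'''(x)|\le8\langle|K_{ij}|^3e^{|xK_{ij}|}\rangle_0\langle e^{|xK_{ij}|}\rangle_0\le Cm^{3/2}\langle e^{|K_{ij}|/\sqrt m}\rangle_0 .$$
For graph entries, $\kappa\xi_{ij}$ lies in this range because $d\gg m$. Normal entries leave it with superpolynomially small probability, and there the bound $|\psi'''|\le Cm^3$ suffices.

Under either law, $|\xi_{ij}|\le n^{-1/2}$ with probability at least $1/2$. On that event, restoring $\xi_{ij}$ changes the Gibbs weights by a factor $1+o(1)$ and changes $K_{ij}$ by $o(1)$. Let $\langle\cdot\rangle$ be the Gibbs average at the actual $\xi$. Then (10) gives
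$$\sum_{i<j}\mathbb E\langle e^{|K_{ij}|/\sqrt m}\rangle_0\le3\,\mathbb E\Big\langle\sum_{i<j}e^{|K_{ij}|/\sqrt m}\Big\rangle\le Cn^2 .$$
The first two Taylor terms cancel between the two laws, so
$$\Big|\frac d{dt}\mathbb Ef\Big|\le C\kappa^2nm\sqrt{m/d}+o(nm)=o(nm).$$
Let $n\to\infty$ and then $\kappa\to\infty$. ∎

### 7.7 Proof of Theorem 2

Necessity follows from Lemma 1(a) and Observation 1. For sufficiency, let $e\in\mathcal C$ have signs $\varsigma_k$. We first work with $H$.

Fix vectors $a^k$ with entries in $\operatorname{supp}\nu_k$ and empirical laws converging to $\nu_k$. Call $\sigma$ *optimal* for column $k$ if $|\varsigma_kH(\sigma a^k)/n-\Gamma(\nu_k)|\le\varepsilon$.

Suppose $g$ has been coupled with mutually independent uniform permutations $\sigma_1,\dots,\sigma_{k-1}$. Condition on their values. By Strassen's theorem, one of the following holds:

- the conditional law of $g$ can be coupled with a uniform $\sigma_k$ that is optimal with probability at least $1-\varepsilon$;
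- some set of permutations of density at least $\varepsilon$ contains no optimal element with conditional probability at least $\varepsilon$.

There are at most $(n!)^m$ histories. By Lemma 5, those of the second kind have total probability $o(1)$, and for them we take $\sigma_k$ independent of $g$. We obtain mutually independent uniform $\sigma_1,\dots,\sigma_m$, each optimal with probability at least $1-\varepsilon-o(1)$.

Changing $o(n)$ entries of each $\sigma_ka^k$ turns it into an i.i.d. column. Next, resample each entry of column $k$ independently with probability $1-\sqrt{|e_k|/\Gamma(\nu_k)}$. This preserves the law of the table and multiplies the energy of the column by $|e_k|/\Gamma(\nu_k)$, up to $o(n)$. So the minimum of $\mathbb E\mathcal L_H(X,e)$ over couplings tends to zero.

The same is true when $X$ is conditioned on $\mathcal G$. By Kantorovich duality, that minimum equals
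$$\sup_V\Big\{\mathbb E\min_{Y\in\mathcal G}[\mathcal L_H(Y,e)+V(Y)]-\mathbb E[V(X)\mid X\in\mathcal G]\Big\}.$$
Lemma 4 transfers the conclusion to $H_G$. On the event $X\notin\mathcal G$, take $G$ independent of $X$. Observation 1 completes the proof. ∎
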